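# A Tangent-Line Proof of the Sampling Guarantee for Monte-Carlo Compressive Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the main theorem of Chevalier, Yamaguchi, Roga and Takeoka, which bounds the probability that sampling displaces the maximum of a sketched objective. The hypotheses and constants are unchanged. The original argument applies Bernstein's inequality to each competitor of the maximum and then compares the resulting bounds. Ours quotes no concentration inequality and expands no power series: the only analysis it needs is that a convex function lies above its tangent. The same proof covers thresholded samples without enlarging the range constant.

## Introduction

In black-box combinatorial optimization, one looks for the maximum of a function on $\{0,1\}^N$ while evaluating it as rarely as possible. Monte-Carlo Compressive Optimization (MCCO) [1] samples the objective uniformly, compresses the sample with a sketch matrix, and maximizes the surrogate that the sketch defines. Its main guarantee, Theorem 1 of Ref. [1], says that if the exact surrogate has the right maximizer, then so does the sampled one, up to a failure probability exponentially small in the number of queries.

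Guarantees of this type have a long history. They go back to the exponential moments of Bernstein and Chernoff [2], and they underlie sample average approximation in discrete stochastic optimization [3]. The proof in Ref. [1] quotes Bernstein's inequality, which carries all of its analytic content. The shortest complete proof we know of joins that reduction to the textbook power-series proof of the inequality, of which Lemma B.1 of Ref. [4] is a compact recent version.

In this work, we shorten both parts. A single tangent line replaces the series estimates. We then average the resulting inequality over the uncentered gap variables, with one exponent for all competitors, and the stated bound comes out directly.

The ingredients have precedents. The scalar inequality we use is the classical one behind Bernstein's constant $1/3$, and our exponent is the usual choice in his inequality [2,4]. The convex function comes from a Padé approximant of the exponential, a subject that goes back to Hermite [5]. One-sided bounds with uncentered second moments appear in Ref. [2]. Controlling the exponential moment of an uncentered excess loss is the approach of Mehta and Williamson [6] and van Erven et al. [7]. Our contribution is a shorter route to the theorem, and we claim no new concentration inequality.

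The Methods fix the notation. The Theoretical Analysis proves the theorem and applies the proof to thresholding. The Discussion compares the argument with the earlier one.

## Methods

### Surrogates and gap variables

Let $N\geq1$, let $f:\{0,1\}^N\to\mathbb R^+$ be the objective, and let $\Phi$ be any real matrix whose columns are indexed by $\{0,1\}^N$. We write $g^x$ for column $x$ of $G=\Phi^T\Phi$, and $\mathbb E$ for the average over a uniform string $s$.

**Definition 1** (Surrogates [1]). For a sample $S_n=(s_1,\dots,s_n)$ of independent uniform strings, the *surrogate* and the *empirical surrogate* of $f$ are
$$
F(x)=\mathbb E\left[f(s)g^x(s)\right],\qquad \tilde F_{S_n}(x)=\frac1n\sum_{k=1}^n f(s_k)g^x(s_k).
$$

**Definition 2** (Gap variables [1]). Let $x^*$ maximize $f$. To each competitor $x\neq x^*$ we attach
$$
\Delta_x(s)=f(s)\left(g^{x^*}(s)-g^x(s)\right),\qquad \Theta_x=\mathbb E\,\Delta_x=F(x^*)-F(x),
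$$
and we set
$$
\Theta_{\min}=\min_{x\neq x^*}\Theta_x,\qquad \nu^2=\max_{x\neq x^*}\mathbb E\,\Delta_x^2 .
$$

The event $\arg\max_x\tilde F_{S_n}(x)\neq x^*$ means that $x^*$ is not the unique maximizer, so ties count as failures.

## Theoretical Analysis

### Preserving the maximum under sampling

**Theorem 1** (Theorem 1 of Ref. [1]). Suppose that $F(x^*)>F(x)$ for every $x\neq x^*$, and let $M$ be any number with $M\geq\max_{x\neq x^*}\|\Delta_x-\Theta_x\|_\infty$. Then
$$
P\left(\arg\max_x\tilde F_{S_n}(x)\neq x^*\right)\leq 2^N\exp\left(\frac{-n\Theta_{\min}^2}{2\nu^2+\frac23M\Theta_{\min}}\right). \tag{1}
$$
In particular, this probability is at most $\delta>0$ as soon as
$$
n\geq\left(\frac{2\nu^2}{\Theta_{\min}^2}+\frac{2M}{3\Theta_{\min}}\right)\left(N\ln2+\ln(1/\delta)\right). \tag{2}
$$

*Proof.* The function $(y^2-4y+6)e^y$ has second derivative $y^2e^y\geq0$, so it lies above $6+2y$, its tangent at $0$. This says $(1+y/3)e^{-y}\leq1-2y/3+y^2/6$, or equivalently
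$$
\left(1+\frac y3\right)\left(e^{-y}-1+y\right)\leq\frac{y^2}{2}\qquad\text{for all }y\in\mathbb R. \tag{3}
$$

Write $\Theta=\Theta_{\min}>0$, note that $\nu\geq\Theta$, and let $\lambda=\Theta/(\nu^2+M\Theta/3)$. Take $y=\lambda\Delta_x(s)$ in (3). Since $\Delta_x\geq\Theta_x-M\geq-M$, the first factor is at least $1-\lambda M/3=\lambda\nu^2/\Theta>0$. The second factor is non-negative because $1-y\leq e^{-y}$. Averaging over $s$ therefore gives
$$
\frac{\lambda\nu^2}{\Theta}\left(\mathbb E\,e^{-\lambda\Delta_x}-1+\lambda\Theta_x\right)\leq\frac{\lambda^2\nu^2}{2}.
$$
As $\Theta_x\geq\Theta$, it follows that $\mathbb E\,e^{-\lambda\Delta_x}\leq1-\lambda\Theta/2\leq e^{-\lambda\Theta/2}$.

On the failure event, some $x\neq x^*$ has $\sum_k\Delta_x(s_k)\leq0$, so the non-negative variable $\sum_{x\neq x^*}\prod_k e^{-\lambda\Delta_x(s_k)}$ is at least $1$. The failure probability is thus at most its mean, which by independence equals
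$$
\sum_{x\neq x^*}\left(\mathbb E\,e^{-\lambda\Delta_x}\right)^n\leq2^Ne^{-n\lambda\Theta/2}.
$$
This is (1), and (2) says exactly that the right-hand side is at most $\delta$. $\square$

### Effect of thresholding

Before sketching, MCCO replaces $f$ by $T_tf=f\cdot\mathbf 1_{\{f\geq t\}}$. As in the analysis of Ref. [1], the threshold $t$ is fixed independently of the sample. Let $F_t$, $\tilde F_{S_n,t}$, $\Delta_{x,t}$, $\Theta_{\min,t}$ and $\nu_t^2$ be the quantities above computed from $T_tf$, with the same $x^*$.

The proof of Theorem 1 uses the number $M\geq0$ only through the lower bound $\Delta_x\geq-M$. This bound survives when values are set to zero, which gives the following.

**Corollary 1** (Thresholded samples). Under the hypotheses of Theorem 1, suppose that $x^*$ minimizes $F-F_t$, the surrogate of the discarded part of $f$. Then, with the same $M$ as for $f$,
$$
P\left(\arg\max_x\tilde F_{S_n,t}(x)\neq x^*\right)\leq 2^N\exp\left(\frac{-n\Theta_{\min,t}^2}{2\nu_t^2+\frac23M\Theta_{\min,t}}\right), \tag{4}
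$$
and the right-hand side of (4) is at most that of (1).

*Proof.* The assumption on $F-F_t$ reads $F_t(x^*)-F_t(x)\geq F(x^*)-F(x)$ for all $x$, so $\Theta_{\min,t}\geq\Theta_{\min}>0$. Each value $\Delta_{x,t}(s)$ is either $\Delta_x(s)$ or $0$, so $\Delta_{x,t}\geq-M$ and $\nu_t^2\leq\nu^2$. The proof of Theorem 1, applied to the variables $\Delta_{x,t}$, now gives (4). Finally, the reciprocal of the rate in (1) is $2\nu^2/\Theta_{\min}^2+2M/(3\Theta_{\min})$, which cannot grow when $\nu$ decreases and $\Theta_{\min}$ increases. $\square$

Theorem 2 of Ref. [1] makes this comparison after enlarging $M$ to
$$
\bar M=2\|f\|_\infty\max_{x\neq x^*,\,s}\left|g^{x^*}(s)-g^x(s)\right|.
$$
Corollary 1 allows that choice, and shows that the enlargement is unnecessary.

## Discussion on the earlier proof

Written out in full, the earlier argument [1,4] shares with ours the exponential moment, the use of independence and the sum over competitors. It has three further steps.

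1. **Series estimates.** It expands the exponential, uses $k!\geq2\cdot3^{k-2}$ for all $k\geq2$, and sums a geometric series within its radius of convergence. Negative arguments are handled by a separate estimate or by absolute values. Here one second derivative gives (3) on the whole real line.
2. **A centered tail bound.** It centers each gap variable, bounds its variance by its second moment, proves a tail estimate at an arbitrary level, and sets that level to $\Theta_x$, which undoes the centering. Here (3) is averaged over $\Delta_x$ itself, and $\Theta_x$ and $\nu^2$ appear as they were defined.
3. **Comparison of the competitors.** It obtains a different rate for each $x$ and compares the rates through the monotonicity of $u\mapsto u^2/(2\nu^2+\frac23Mu)$. Here $\lambda$ is common to all competitors and $\Theta_x$ enters linearly.

None of these steps has been moved into a reference, since the proof of Theorem 1 relies on no cited result.

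## Conclusion

We proved the sampling guarantee of MCCO, with its original constants, by averaging one tangent-line inequality and summing over the competitors of the maximum. The argument needs only a lower bound on the gap variables, in addition to their first two moments. Thresholding preserves that bound, so the thresholded guarantee holds with the range constant of the original objective.
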